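# Opial's property and the existence of convergent methods for split common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kraikaew and Saejung solved the split common fixed point problem in Hilbert spaces by a strongly convergent iteration. We ask whether any convergent iteration exists in uniformly convex Banach spaces.

If both spaces have Opial's property, we give a method that converges strongly to the nearest solution for quasi-nonexpansive operators $U,T$ with $I-U$ and $I-T$ closed at zero. Its steps involve a possibly nonconvex auxiliary problem.

If a uniformly convex space $E$ fails Opial's property, there is a linear operator from $E\oplus_2\mathbb R$ to $\mathbb R^4$ for which no deterministic method with finitely many evaluations per step converges to a solution, even weakly, on all consistent problems with nonexpansive operators. The same is true on $L^p[0,1]$ for $1<p<\infty$, $p\ne2$. On these spaces we also find a class of uniquely solvable problems that admits a weakly convergent method but no strongly convergent one.

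**Keywords:** split common fixed point problem, Opial's property, asymptotic center, split null point problem, split equality problem.

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between real Banach spaces, and let $U:X\to X$ and $T:Y\to Y$. The *split common fixed point problem* (SCFP) asks for a point of
$$\Gamma:=\{x\in \operatorname{Fix}(U): Ax\in\operatorname{Fix}(T)\}. \tag{1}$$
It is *consistent* if $\Gamma\neq\emptyset$. For projections in Hilbert spaces, this is the split feasibility problem of Censor and Elfving [7], which is solved by Byrne's $CQ$ algorithm [5]. Censor and Segal [8] introduced (1) for directed operators, and Moudafi [19] obtained weak convergence for quasi-nonexpansive ones. Kraikaew and Saejung then obtained strong convergence.

**Theorem 1.1** ([16]). *Let $X$ and $Y$ be Hilbert spaces and $\Gamma\ne\emptyset$. Assume that $U$ is strongly quasi-nonexpansive, $T$ is quasi-nonexpansive, and $I-U$ and $I-T$ are demiclosed at zero. If $\gamma>0$, $\gamma\|A\|^2<1$, $\alpha_n\in\,]0,1[$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the iterates*
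$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)U\big(x_n+\gamma A^*(T-I)Ax_n\big)$$
*converge strongly to $P_\Gamma x_0$.*

The proof merges $U$, $T$ and $A$ into one operator and applies a result from Saejung's work on Halpern's iteration in Banach spaces [25]. So one expects a Banach space version, at least in $L^p$ with $1<p<\infty$. There Halpern's iteration finds a fixed point of one nonexpansive operator [27]. Applied to $(U+T)/2$, it also solves (1) for nonexpansive operators when $A=I$.

Split problems in Banach spaces have been treated for metric and Bregman projections [26] and for demimetric operators [28]. For these operators, each evaluation gives a half-space containing the fixed point set. Results for operators that are nonexpansive in the norm, such as [30], impose further conditions on the space, among them Opial's property. That property is usually regarded as a convenience of proof. We show that without it there may be no convergent algorithm at all.

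A *method* will mean any deterministic procedure that evaluates $U$ and $T$ finitely many times per step (Definition 2.5). We prove the following.

- If $X$ and $Y$ are uniformly convex and have Opial's property, some method converges strongly to $P_\Gamma x_0$ on all consistent problems with $U,T$ quasi-nonexpansive and $I-U$, $I-T$ closed at zero (Theorem 3.2). This covers $\ell^p$ for $1<p<\infty$.
- If $E$ is uniformly convex and fails Opial's property, then for a suitable $A:E\oplus_2\mathbb R\to\mathbb R^4$ and a fixed projection $T$, no method converges weakly to a solution on all consistent problems with nonexpansive $U$ (Theorem 3.3). Together, these two results characterize Opial's property among uniformly convex spaces (Theorem 3.1).
- The impossibility holds on $L^p[0,1]$ for $1<p<\infty$, $p\neq2$. There is also a class of problems on these spaces that can be solved weakly but not strongly (Corollary 4.1). Thus the passage from [19] to [16] can be impossible outside Hilbert space.

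In the counterexamples of Theorem 3.3, $U$ and $T$ satisfy all the operator hypotheses of Theorem 1.1.

The earlier negative results that we know are of other kinds. The examples in [1,4,14] show that particular algorithms converge only weakly. Oracle bounds such as [24] limit the speed of convergence. Neumann [22] shows that fixed points in Hilbert space can be noncomputable, although Halpern's iteration converges to them. Here no rate and no computability are required, and convergence itself fails.

Our positive result adapts the shrinking projection method [29]. The negative result uses a resisting oracle in the sense of [21], McShane's extension formula [18], and the gap between weak limits and asymptotic centers that underlies Opial's example in $L^p$ [23].

## 2. Definitions and preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $P_C$ for the metric projection onto a closed convex set $C$. The space $\mathbb R^d$ is Euclidean and $L^p:=L^p[0,1]$. For $1<r<\infty$, the $\ell^r$-sum $E\oplus_rG$ of two uniformly convex spaces is uniformly convex [9].

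**Definition 2.1.** An operator $U:X\to X$ is:

- *nonexpansive* if $\|Ux-Uy\|\le\|x-y\|$ for all $x,y$;
- *averaged* if $U=(I+N)/2$ with $N$ nonexpansive;
- *quasi-nonexpansive* if $\operatorname{Fix}(U)\neq\emptyset$ and $\|Ux-p\|\le\|x-p\|$ for all $x\in X$ and $p\in\operatorname{Fix}(U)$;
- *strongly quasi-nonexpansive* if, in addition, $x_n-Ux_n\to0$ for every bounded sequence with $\|x_n-p\|-\|Ux_n-p\|\to0$ for some $p\in\operatorname{Fix}(U)$.

We call $I-U$ *closed at zero* if $x_n\to x$ and $x_n-Ux_n\to0$ imply $x=Ux$. It is *demiclosed at zero* if the same holds with $x_n\rightharpoonup x$.

In a uniformly convex space, a quasi-nonexpansive operator has a closed convex fixed point set [10], and $I-U$ is demiclosed at zero when $U$ is nonexpansive [2]. An averaged operator with a fixed point is strongly quasi-nonexpansive there [3].

A space has *Opial's property* if
$$x_n\rightharpoonup x\ne y\quad\Longrightarrow\quad\liminf_n\|x_n-x\|<\liminf_n\|x_n-y\|.$$
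Hilbert spaces and $\ell^p$, $1<p<\infty$, have it [23]. So does the $\ell^2$-sum of two spaces that have it, as one sees by passing to a subsequence along which the distances in both components converge.

For a bounded sequence $\{u_j\}$, put $r(v):=\limsup_j\|v-u_j\|$. The number $\inf r$ is its *asymptotic radius*.

**Lemma 2.2** (See [11]). *In a uniformly convex space, $r$ has a unique minimizer, called the asymptotic center. Every minimizing sequence converges strongly to it.*

**Proof.** Let $\rho=\inf r$. Since $r$ is continuous, it suffices to show that every minimizing sequence is Cauchy. If $\rho=0$, use $\|v-v'\|\le r(v)+r(v')$.

Otherwise, let $\delta_X$ be the modulus of convexity. If $r(v),r(v')<\rho'\le\rho+1$ and $\|v-v'\|\ge\varepsilon$, then
$$\rho\le r\Big(\frac{v+v'}2\Big)\le\rho'\Big(1-\delta_X\Big(\frac{\varepsilon}{\rho+1}\Big)\Big).$$
This is impossible when $\rho'$ is close enough to $\rho$. $\square$

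We call a sequence $\{e_j\}$ *drifting* if
$$e_j\rightharpoonup w\neq0,\qquad \|e_j\|\to1,\qquad \liminf_j\|v-e_j\|>1\quad\text{for all }v\ne0. \tag{2}$$

**Lemma 2.3.** *A uniformly convex space without Opial's property contains a drifting sequence.*

**Proof.** After passing to a subsequence, we have $u_j\rightharpoonup u\neq y$ with $\lim_j\|u_j-y\|\le\liminf_j\|u_j-u\|$. Every bounded sequence has a subsequence all of whose subsequences have the same asymptotic radius [12, Lemma 15.2]. Pass to one, with radius $\rho$ and center $z$.

By Lemma 2.2, $z$ is the only asymptotic center of each further subsequence. Hence $\|u_j-z\|\to\rho$ and $\liminf_j\|u_j-v\|>\rho$ for all $v\neq z$. The choice of $y$ now shows that $z\ne u$. In particular $\rho>0$, and $e_j:=(u_j-z)/\rho$ satisfies (2). $\square$

**Example 2.4** (Compare [23]). Let $1<p<\infty$, $p\ne2$. Choose $a,b>0$ with $a^{p-1}=2b^{p-1}$ and $a^p+2b^p=3$. Let $e_j\in L^p$ equal $a$ where the $j$th ternary digit of the variable is $0$, and $-b$ elsewhere. Then $\|e_j\|=1$, and $e_j$ converges weakly to the constant $(a-2b)/3\neq0$. Moreover,
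$$\lim_j\|v-e_j\|^p=\int_0^1\Big(\tfrac13|v-a|^p+\tfrac23|v+b|^p\Big).$$
As a function of the value of $v$, the integrand is strictly convex with minimum $1$ at $0$. So $\{e_j\}$ is drifting.

**Definition 2.5.** A *query* to a nonexpansive operator $U$ is a pair $(z,\lambda)$ with $\lambda\ge0$. Its *answer* is $(y,Uy)$, where $y$ is the unique solution of
$$y+\lambda(y-Uy)=z. \tag{3}$$
Thus $\lambda=0$ evaluates $U$, while $\lambda>0$ evaluates a resolvent of $I-U$. For a quasi-nonexpansive operator, only $\lambda=0$ is allowed.

A *method* consists of arbitrary deterministic rules that choose the $n$th query, to $U$ or to $T$, from the first $n-1$ answers, and the $n$th output from the first $n$ answers.

The rules may depend in any way on the spaces, on $A$, and on any operator fixed in advance. They may use all past information and need not be continuous. Several evaluations per iteration are covered by repeating outputs. So anchors, inertia, finite line searches and projections onto sets built from earlier answers are all permitted. A scheme such as [17], in which one step uses the values of the operator on its whole domain, is not a method in this sense.

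## 3. Main results

**Theorem 3.1.** *Let $E$ be a uniformly convex Banach space and $X=E\oplus_2\mathbb R$. The following are equivalent.*

(a) *$E$ has Opial's property.*

(b) *For every uniformly convex $Y$ with Opial's property, every bounded linear $A:X\to Y$ and every $x_0\in X$, some method converges strongly to $P_\Gamma x_0$ whenever $U,T$ are quasi-nonexpansive, $I-U$ and $I-T$ are closed at zero, and $\Gamma\neq\emptyset$.*

(c) *For every bounded linear $A:X\to\mathbb R^4$ and every nonempty compact convex $Q\subset\mathbb R^4$, some method converges weakly to a point of $\Gamma$ whenever $U$ is averaged, $T=P_Q$ and $\Gamma\ne\emptyset$.*

The proof is completed at the end of Section 3.2.

### 3.1. Spaces with Opial's property

For $n\geq1$, let $I_n$ be the finite set of nonnegative integers with $n=\sum_{i\in I_n}2^i$. Its elements are smaller than $n$, and every nonempty finite set of nonnegative integers is some $I_n$.

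**Theorem 3.2.** *Let $X$ and $Y$ be uniformly convex spaces with Opial's property. Let $U,T$ be quasi-nonexpansive, with $I-U$ and $I-T$ closed at zero, and let $\Gamma\ne\emptyset$. Given $x_0\in X$ and $F_0=X$, define*
$$\begin{cases} z_n=\dfrac1{|I_n|}\displaystyle\sum_{i\in I_n}x_i,\\[2mm] F_n=\{q\in F_{n-1}:\ \|Uz_n-q\|\le\|z_n-q\|,\ \ \|TAz_n-Aq\|\le\|Az_n-Aq\|\},\\[1mm] x_n\in F_n\ \text{ with }\ \|x_n-x_0\|\le d(x_0,F_n)+1/n. \end{cases}$$
*Then $x_n\to P_\Gamma x_0$.*

**Proof.** Since $\Gamma\subset F_n$, the iterates exist and
$$\limsup_n\|x_n-x_0\|\le d(x_0,\Gamma). \tag{4}$$
Let $x_{n_k}\rightharpoonup q$. Uniformly convex spaces have the Banach–Saks property [15], so after passing to a subsequence we may assume that
$$u_m:=\frac1m\sum_{k=1}^m x_{n_k}\to q.$$
By Opial's property, $q$ minimizes $r(v):=\limsup_k\|v-x_{n_k}\|$.

Each $u_m$ equals some $z_i$, and $x_{n_k}\in F_i$ for all large $k$. Therefore
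$$r(Uu_m)\le r(u_m)\to r(q).$$
Lemma 2.2 gives $Uu_m\to q$. Since $I-U$ is closed at zero, $q\in\operatorname{Fix}(U)$. The same argument in $Y$, applied to $Ax_{n_k}\rightharpoonup Aq$ and $Au_m\to Aq$, gives $Aq\in\operatorname{Fix}(T)$.

Thus $q\in\Gamma$, and (4) forces $q=P_\Gamma x_0$. Hence $x_n\rightharpoonup P_\Gamma x_0$. By (4) and uniform convexity, the convergence is strong. $\square$

Each step evaluates $U$ and $T$ once. In Hilbert spaces $F_n$ is a polyhedron. In general it need not be convex, and we make no claim about the cost of finding $x_n$.

### 3.2. Spaces without Opial's property

**Theorem 3.3.** *Let $X=E\oplus_rG$, where $1<r<\infty$, the spaces $E$ and $G\ne\{0\}$ are uniformly convex, and $E$ fails Opial's property.*

(a) *There are a bounded linear $A:X\to\mathbb R^4$ and a compact convex $Q\subset\mathbb R^4$ such that, with $T=P_Q$, the following holds. For every method there is an averaged $U$ for which $\Gamma\neq\emptyset$ and the outputs do not converge weakly to a point of $\Gamma$.*

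(b) *Let $G$ be separable and infinite-dimensional. There are a compact linear $A:X\to\ell^2$, a compact convex $Q\subset\ell^2$ and $R>0$ such that, with $T=P_Q$, the following holds. For every method there is an averaged $U$ for which $\Gamma$ is a single point of norm at most $R$ and the outputs do not converge strongly to it.*

The proof uses three lemmas. The first constructs a convex set whose fibers vary discontinuously. The second constructs nonexpansive operators whose only fixed point is the end of a polygonal path. In the third, a drifting sequence moves this end to another fiber whenever the method comes close to the current one.

Fix distinct numbers $\theta_1,\theta_2,\dots$ in $[0,1]$ such that $\{\theta_{2k}\}$ and $\{\theta_{2k+1}\}$ are both dense. Let $F$ be a reflexive space and $\{t_k\}$ a bounded sequence in $F$ with
$$\|t_k-t_l\|\ge1\quad\text{whenever }k-l\text{ is odd}. \tag{5}$$
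Put
$$q_k:=(\theta_k,\theta_k^2,2^{-k}),\qquad D:=\overline{\operatorname{conv}}\{(q_k,t_k):k\ge1\}\subset\mathbb R^3\times F,$$
and write $D[u]:=\{t:(u,t)\in D\}$.

**Lemma 3.4.** *We have $D[q_k]=\{t_k\}$ for every $k$. For $\theta\in[0,1]$, the fiber $D[(\theta,\theta^2,0)]$ is nonempty, and it equals $\{0\}$ if $t_k\rightharpoonup0$.*

**Proof.** Fix $k$ and consider the affine function
$$g(u):=m(u_2-2\theta_ku_1+\theta_k^2)+2^{-k}-u_3.$$
Then $g(q_l)=m(\theta_l-\theta_k)^2+2^{-k}-2^{-l}$. So $g(q_k)=0$, and for large $m$ we have $g(q_l)\ge2^{-k-1}$ for all $l\ne k$.

Let $M$ be the diameter of $\{t_l\}$. The inequality $\|t-t_k\|\le2^{k+1}Mg(u)$ defines a closed convex set containing every $(q_l,t_l)$. It therefore holds on $D$, which gives $D[q_k]=\{t_k\}$.

Next choose $k_i\to\infty$ such that $\theta_{k_i}\to\theta$ and $\{t_{k_i}\}$ converges weakly. Since $D$ is weakly closed, the limit belongs to $D[(\theta,\theta^2,0)]$.

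Finally, suppose that $t_k\rightharpoonup0$. Given $f\in F^*$ and $\varepsilon>0$, there is $m$ with $f(t_k)\le\varepsilon+m2^{-k}$ for all $k$. Hence $f(t)\le\varepsilon+mu_3$ on $D$. As $f$ and $\varepsilon$ are arbitrary, $u_3=0$ implies $t=0$. $\square$

Now let $\{c_n\}_{n\ge0}$ and $\{y_n\}_{n\ge1}$ be sequences in a Banach space $E$. Put $\sigma_n:=\sum_{i=1}^n\|c_i-c_{i-1}\|$, assume that $\sigma_\infty:=\lim\sigma_n<\infty$, and let $c_\infty:=\lim c_n$. Let $\pi:[0,\sigma_\infty]\to E$ be the polygonal path through the $c_n$, parametrized by length. It is $1$-Lipschitz, and $\pi(\sigma_n)=c_n$ for $0\le n\le\infty$. For $1\le n\le\infty$ define
$$\psi_n(x):=\min\Big\{\sigma_n,\ \inf_{1\le i<n}\big(\sigma_i+\|x-y_i\|\big)\Big\},\qquad N_n:=\pi\circ\psi_n. \tag{6}$$
For finite $n$, the operator $N_n$ depends only on $c_0,\dots,c_n$ and $y_1,\dots,y_{n-1}$.

**Lemma 3.5.** *Each $N_n$ is nonexpansive, and the following hold.*

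(a) *$N_\infty y_n=N_ny_n$ for every finite $n$.*

(b) *Let $1\le n\le\infty$. If $\|y_i-c_n\|>\sigma_n-\sigma_i$ for all $1\le i<n$, then $\operatorname{Fix}(N_n)=\{c_n\}$.*

**Proof.** Both $\pi$ and $\psi_n$ are $1$-Lipschitz. In the infimum defining $\psi_\infty(y_n)$, the $n$th term equals $\sigma_n$ and all later terms are at least $\sigma_n$. So $\psi_\infty(y_n)=\psi_n(y_n)$, which proves (a).

The hypothesis of (b) gives $\psi_n(c_n)=\sigma_n$, so $N_nc_n=c_n$. Conversely, let $x=N_nx$ and $s=\psi_n(x)$, so that $x=\pi(s)$. Suppose that $s<\sigma_n$. Then the infimum in (6) is attained at some $i$; for $n=\infty$ this follows from $\sigma_i\to\sigma_\infty$. Thus
$$\|y_i-c_n\|\le\|y_i-x\|+\|\pi(s)-\pi(\sigma_n)\|\le(s-\sigma_i)+(\sigma_n-s),$$
contrary to the hypothesis. Hence $s=\sigma_n$ and $x=c_n$. $\square$

Suppose now that $E$ contains a drifting sequence $e_j\rightharpoonup w$. Then $E$ is infinite-dimensional. Fix a bounded linear surjection $L:E\to\mathbb R^3$ with
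$$Lw=(0,0,-1),$$
a linear right inverse $S$ of $L$, and a unit vector $h\in\ker L$. Put $V:=S(\mathbb R^3)+\mathbb Rh$ and $R_0:=\|Sq_1\|+\sup_j\|e_j\|+2$.

**Lemma 3.6.** *Consider a method that queries a nonexpansive operator on $E$ and has outputs $\tau_0,\tau_1,\dots$ in $F$. There is a nonexpansive $N:E\to E$ with exactly one fixed point $c$ such that:*

(a) *$D[Lc]$ is nonempty, and is a single point if $t_k\rightharpoonup0$;*

(b) *when the method is applied to $N$, its outputs do not converge strongly to a point of $D[Lc]$;*

(c) *$\|c\|\le R_0$, and $c=v+\sum_j\alpha_je_j$ with $v\in V$ and $\sum_j|\alpha_j|\le1$.*

**Proof.** For $k\ge1$ and $v\in E$, let
$$\rho_k(v):=\liminf_j\big(\|v-2^{-k}e_j\|-2^{-k}\|e_j\|\big).$$
This function is $1$-Lipschitz. By (2),
$$\|v\|-2^{1-k}\le\rho_k(v)\le\|v\|,\qquad\rho_k(v)>0\ \text{ for }v\neq0. \tag{7}$$

We answer the queries one at a time. In doing so, we construct points $c_n,y_n$, indices $k_n$ and numbers $\varepsilon_n>0$ with
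$$Lc_n=q_{k_n},\qquad\rho_{k_n}(y_i-c_n)>\sigma_n-\sigma_i+\varepsilon_i\quad(1\le i\le n). \tag{8}$$
Start with $k_0=1$ and $c_0=Sq_1$.

Suppose that $n-1$ answers have been given and that (8) holds for $n-1$. These answers determine $\tau_{n-1}$ and the next query $(z_n,\lambda_n)$. Call a pair $(c,l)$ *admissible* if $Lc=q_l$ and
$$\rho_l(y_i-c)-\|c-c_{n-1}\|>\sigma_{n-1}-\sigma_i+\varepsilon_i\quad(1\le i<n).$$

*Step 1: choosing an admissible pair.* Write $k=k_{n-1}$. If $\|\tau_{n-1}-t_k\|\ge1/3$, take $(c,l)=(c_{n-1},k)$, which is admissible by (8).

Otherwise we *switch*, as follows. Put $\delta=2^{-k}$. By (8), there is $\eta\in\,]0,2^{-n}]$ such that, for all large $j$ and all $1\le i<n$,
$$\|y_i-c_{n-1}-\delta e_j\|-\delta\|e_j\|>\sigma_{n-1}-\sigma_i+\varepsilon_i+4\eta. \tag{9}$$
As $j\to\infty$, we have $L(c_{n-1}+\delta e_j)\to(\theta_k,\theta_k^2,0)$. This point is also the limit of a subsequence of those $q_l$ with $l-k$ odd. So we can choose $j$ satisfying (9), and $l>k$ with $l-k$ odd and $2^{-l}\le\eta$, such that
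$$d:=S\big(q_l-L(c_{n-1}+\delta e_j)\big)$$
has norm at most $\eta$.

Put $c:=c_{n-1}+\delta e_j+d$. Then $Lc=q_l$, and (7) gives
$$\rho_l(y_i-c)-\|c-c_{n-1}\|\ge\|y_i-c_{n-1}-\delta e_j\|-\delta\|e_j\|-2\|d\|-2^{1-l}.$$
By (9), the pair $(c,l)$ is admissible.

*Step 2: answering the query.* Admissibility involves finitely many strict inequalities, and $Lh=0$. Hence $(c+sh,l)$ is admissible for all small $s$. Choose such an $s\in[0,2^{-n}]$ with $c+sh\ne z_n$, and set
$$c_n:=c+sh,\qquad k_n:=l.$$
The inequalities in (8) now hold for $i<n$. By (7) and Lemma 3.5(b), $N_nc_n=c_n$.

Let $y_n$ solve $y_n+\lambda_n(y_n-N_ny_n)=z_n$, and give the answer $(y_n,N_ny_n)$. We have $y_n\ne c_n$, since otherwise $z_n=c_n$. So $\varepsilon_n:=\rho_{k_n}(y_n-c_n)/2$ is positive, and (8) also holds for $i=n$.

*Step 3: the operator.* Different switches use different values $\delta=2^{-k}$, so these values have sum at most $1$. At step $n$, both $\|d\|$ and $s$ are at most $2^{-n}$. Hence $\sigma_\infty\le\sup_j\|e_j\|+2$, and $c_\infty$ satisfies (c).

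From (7) and (8), letting $n\to\infty$, we obtain
$$\|y_i-c_\infty\|\ge\sigma_\infty-\sigma_i+\varepsilon_i\quad(i\ge1).$$
By Lemma 3.5, $N:=N_\infty$ is nonexpansive, its only fixed point is $c_\infty$, and $Ny_n=N_ny_n$ for all $n$. Since (3) has a unique solution, all the answers given are the true answers for $N$. Thus $\{\tau_n\}$ is the output of the method on $N$.

*Step 4: failure of convergence.* Suppose that there are finitely many switches. Then $k_n$ is eventually equal to some $k$, so $Lc_\infty=q_k$ and $D[Lc_\infty]=\{t_k\}$. But $\|\tau_n-t_k\|\ge1/3$ for all large $n$. So (a) and (b) hold.

Suppose that there are infinitely many switches. Then $k_n\to\infty$, so $Lc_\infty=\lim q_{k_n}=(\theta,\theta^2,0)$ for some $\theta\in[0,1]$. Lemma 3.4 gives (a). If $n<m$ are consecutive switching steps, then
$$\|\tau_{n-1}-t_{k_{n-1}}\|<\tfrac13,\qquad\|\tau_{m-1}-t_{k_n}\|<\tfrac13,$$
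and $k_n-k_{n-1}$ is odd. By (5), $\|\tau_{n-1}-\tau_{m-1}\|>1/3$. So $\{\tau_n\}$ is not Cauchy, and (b) holds. $\square$

**Proof of Theorem 3.3.** By Lemma 2.3, Lemma 3.6 applies to $E$. For a nonexpansive $N:E\to E$, define an averaged operator on $X$ by
$$U_N(x,g):=\big(\tfrac12(x+Nx),\,g\big).$$
Its fixed point set is $\operatorname{Fix}(N)\times G$. The answer to a query $((z,g),\lambda)$ to $U_N$ is determined by the answer to the query $(z,\lambda/2)$ to $N$. Since $T$ will be fixed, a method for (1), with outputs $(x_n,g_n)$, can be regarded as a method that queries only $N$.

(a) Take $F=\mathbb R$, $t_k=(-1)^k$ and $Q=D$. Choose a nonzero $f\in G^*$ and let $A(x,g):=(Lx,f(g))$. Apply Lemma 3.6 to the outputs $\tau_n=f(g_n)$. For $U=U_N$ we obtain
$$\Gamma=\{(c,g):f(g)\in D[Lc]\}\ne\emptyset.$$
Weak convergence of $(x_n,g_n)$ to a point of $\Gamma$ would make $\tau_n$ converge to a point of $D[Lc]$. This contradicts Lemma 3.6(b).

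(b) Take $F=G$. By Riesz's lemma, $G$ contains a bounded sequence with mutual distances at least $1$. Passing to a weakly convergent subsequence and subtracting its limit, we obtain $t_k\rightharpoonup0$ satisfying (5).

Let $\{f_i\}$ be a sequence of norm-one functionals separating the points of $G$. The operator $Kg:=(2^{-i}f_i(g))_i$ from $G$ to $\ell^2$ is compact and injective. Identify $\mathbb R^3\oplus_2\ell^2$ with $\ell^2$, and put
$$A(x,g):=(Lx,Kg),\qquad Q:=\{(u,Kt):(u,t)\in D\}.$$
Since $D$ is weakly compact and convex, $Q$ is compact and convex.

Apply Lemma 3.6 to $\tau_n=g_n$. For $U=U_N$, injectivity of $K$ gives $\Gamma=\{c\}\times D[Lc]$. This is a single point of norm at most $R:=R_0+\sup_k\|t_k\|$, and the outputs do not converge strongly to it. $\square$

**Proof of Theorem 3.1.** If $E$ has Opial's property, so does $X$, and Theorem 3.2 gives (b). The implication (b)$\Rightarrow$(c) is immediate. Theorem 3.3(a), with $G=\mathbb R$ and $r=2$, gives (c)$\Rightarrow$(a). $\square$

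### 3.3. What remains possible

In separable spaces, even without Opial's property, one can drive the residual to zero and recover the nearest solution by two successive limits. Put
$$\operatorname{res}(x):=\|x-Ux\|+\|Ax-TAx\|.$$

**Proposition 3.7.** *Let $X$ and $Y$ be uniformly convex, with $X$ separable. Consider consistent problems with $U,T$ quasi-nonexpansive and $I-U$, $I-T$ demiclosed at zero.*

(a) *Let $B$ be a closed ball in $X$. There is a method with outputs $x_n\in B$ such that $\operatorname{res}(x_n)\to0$ whenever $\Gamma\cap B\neq\emptyset$. If $\Gamma$ is a single point of $B$, the outputs converge weakly to it.*

(b) *Given $x_0\in X$, there is a rule producing points $x_{k,n}$ from $n$ evaluations of each of $U$ and $T$ such that $\lim_k\lim_nx_{k,n}=P_\Gamma x_0$ in norm.*

**Proof.** For $p\in\Gamma$ we have $\operatorname{res}(x)\le2(1+\|A\|)\|x-p\|$. By demiclosedness, every weak cluster point of a bounded sequence with vanishing residual lies in $\Gamma$.

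For (a), take a dense sequence $\{z_i\}$ in $B$, and let $x_n$ have the least residual among $z_1,\dots,z_n$. Both claims follow.

For (b), take $\{z_i\}$ dense in $X$. Among the indices $i\le n$ with $\operatorname{res}(z_i)<1/k$, choose the one for which $(\lfloor k\|z_i-x_0\|\rfloor,i)$ is lexicographically least. Put $x_{k,n}:=z_i$, or $x_{k,n}:=x_0$ if there is no such index.

For fixed $k$, this sequence is eventually equal to a point $u_k$ with
$$\operatorname{res}(u_k)<1/k,\qquad\|u_k-x_0\|\le d(x_0,\Gamma)+2/k.$$
As at the end of the proof of Theorem 3.2, $u_k\to P_\Gamma x_0$. $\square$

Theorem 3.3 shows that the two limits in (b) cannot in general be replaced by one. Counting limits in this way is the idea behind the solvability complexity index [13].

## 4. Consequences for particular split problems

### 4.1. The problem in Lebesgue spaces

Theorem 3.2 applies to every bounded linear $A:\ell^p\to\ell^q$ with $1<p,q<\infty$. The corresponding statement for function spaces is false, whether $L^p$ is the domain or the range.

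**Corollary 4.1.** *Let $1<p<\infty$ and $p\ne2$.*

(a) *Let $(X,Y)$ be $(L^p,\mathbb R^4)$, $(L^p,L^p)$ or $(\ell^2,L^p)$. There is a bounded linear $A:X\to Y$ for which no method converges weakly to a solution of every consistent problem (1) with nonexpansive $U$ and $T$.*

(b) *There are a compact linear $A:L^p\to\ell^2$, a projection $T=P_Q$ and $R>0$ with the following property. On the class of averaged $U$ for which $\Gamma$ is a single point of norm at most $R$, some method always converges weakly to the solution, but no method always converges strongly to it.*

**Proof.** The space $L^p$ fails Opial's property and is isometric to $L^p\oplus_pL^p$. So Theorem 3.3 and Proposition 3.7(a) give (b) and the first case of (a).

For $(L^p,L^p)$, take $A$ and $Q$ from the first case. Let $\{f_i\}$ be dense in the unit sphere of $\mathbb R^4$, and let $\chi_i$ be the indicator of $]2^{-i},2^{1-i}]$. Define
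$$Ju:=\sum_i\langle f_i,u\rangle\chi_i,\qquad b:=\sum_i\Big(\max_{u\in Q}\langle f_i,u\rangle\Big)\chi_i,\qquad Tg:=\min\{g,b\}.$$
Then $J:\mathbb R^4\to L^p$ is linear, $T$ is nonexpansive on $L^p$, and $Ju\in\operatorname{Fix}(T)$ if and only if $u\in Q$. Replacing $A$ by $JA$ and $P_Q$ by this fixed $T$ leaves $\Gamma$ unchanged.

For $(\ell^2,L^p)$, use the setting of Lemma 3.6 with $E=L^p$, the sequence of Example 2.4, $F=\mathbb R$ and $t_k=(-1)^k$. Give $V+\mathbb Rw$ a Euclidean norm, and put $H:=(V+\mathbb Rw)\oplus_2\ell^2$. The functions $e_j-w$ are independent, uniformly bounded and of mean zero. By Khintchine's inequality for such functions,
$$A_0(v,\alpha):=v+\sum_j\alpha_j(e_j-w)$$
is bounded from $H$ to $L^p$. On $H\oplus_2\mathbb R\cong\ell^2$, define
$$A(x,t):=A_0x,\qquad C:=\{(x,t):(LA_0x,t)\in D\},\qquad U:=P_C.$$
Given a method, apply Lemma 3.6 to the last coordinate of its outputs, and take $T=N$. By Lemma 3.6(c), $c$ lies in the range of $A_0$. So
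$$\Gamma=\{(x,t):A_0x=c,\ t\in D[Lc]\}\ne\emptyset,$$
and Lemma 3.6(b) excludes weak convergence to a point of $\Gamma$. $\square$

In particular, the reduction used in [16] has no nonexpansive counterpart in $L^p$, $p\ne2$. No general rule produces a nonexpansive operator with fixed point set $\Gamma$ whose values each require finitely many queries to $U$ and $T$. Halpern's iteration for such an operator would converge by [27], contradicting Corollary 4.1(a).

### 4.2. The split common null point problem

Let $B_1$ and $B_2$ be $m$-accretive operators in $X$ and $Y$. This means that their resolvents $(I+\lambda B_i)^{-1}$, $\lambda>0$, are everywhere defined and nonexpansive. Consider the problem of finding
$$x\in X\quad\text{with}\quad0\in B_1x\ \text{ and }\ 0\in B_2(Ax). \tag{10}$$
In Hilbert spaces it has a strongly convergent algorithm [6,16].

**Corollary 4.2.**

(a) *If $X$ and $Y$ are uniformly convex and have Opial's property, some method using the resolvents converges strongly, for every consistent problem (10), to the solution nearest to $x_0$.*

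(b) *Let $X=L^p$ with $1<p<\infty$, $p\ne2$, and let $Y=\mathbb R^4$. There are $A$ and $B_2$ for which no method converges weakly to a solution of every consistent problem (10) with $1$-Lipschitz $B_1$. This holds even if the method may evaluate $B_1$ and all its resolvents.*

**Proof.** For (a), apply Theorem 3.2 to $U=(I+B_1)^{-1}$ and $T=(I+B_2)^{-1}$.

For (b), take $A$ and $Q$ from Theorem 3.3(a), and let $B_2$ be the normal cone operator of $Q$. If $U$ is averaged, then $B_1=I-U$ is $1$-Lipschitz and $m$-accretive, and its values and resolvents are supplied by the queries (3). Problem (10) then has solution set $\Gamma$, so Theorem 3.3(a) applies. $\square$

### 4.3. Moudafi's split equality problem

Let $H_2,H_3$ be Hilbert spaces, let $Q\subset H_2$ be nonempty, closed and convex, and let $A:E\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. A fixed point version of Moudafi's problem [20] is to find
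$$x\in\operatorname{Fix}(U)\subset E\quad\text{and}\quad y\in Q\quad\text{with}\quad Ax=By. \tag{11}$$
Here the characterization concerns operators on $E$ itself, without the extra coordinate in Theorem 3.1.

**Corollary 4.3.** *For a uniformly convex space $E$, the following are equivalent.*

(a) *$E$ has Opial's property.*

(b) *For all $H_2,H_3,A,B,Q$, some method converges strongly to a solution $(x,y)$ of every consistent problem (11) with nonexpansive $U$.*

(c) *Statement (b) holds with weak convergence in place of strong convergence.*

**Proof.** For (a)$\Rightarrow$(b), apply Theorem 3.2 on $E\oplus_2H_2$. Use the operator $(x,y)\mapsto(Ux,P_Qy)$, the linear map $(x,y)\mapsto Ax-By$, and $T=0$ on $H_3$. The implication (b)$\Rightarrow$(c) is clear.

Suppose that (a) fails. Take $F=\mathbb R$ and $t_k=(-1)^k$ in Section 3.2, and put
$$H_2=\mathbb R^4,\qquad H_3=\mathbb R^3,\qquad Q=D,\qquad A=L,\qquad B(u,t)=u.$$
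If $\operatorname{Fix}(U)=\{c\}$, the solutions of (11) are the pairs $(c,(Lc,t))$ with $t\in D[Lc]$. Lemma 3.6, applied to the last coordinate of the outputs, shows that (c) fails. $\square$
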